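# On the Speed of the Curvature-Dependent Gradient Method in a Degenerate Valley

Claude

*Autonomous unpublished manuscript*

We study the algorithm

$$z_{n+1}=z_n-\lambda_n\nabla\phi(z_n),\qquad \lambda_n=\frac{h\,|\nabla\phi(z_n)|^2}{\langle\nabla^2\phi(z_n)\nabla\phi(z_n),\nabla\phi(z_n)\rangle},$$

near the minimizer $0$ of a smooth function $\phi(x,y)=x^{p+2}A(x,y)+\psi(y)$. Here $x$ is real, $y$ lies in a Hilbert space, $A(0)>0$, the Hessian of $\psi$ is comparable to $|y|^q$ times the identity, and $p<q$ are even. Put $\gamma_0=(p+1)/(q-p)$. For $p+1<h<2(p+1)$ the error is of order $n^{-\gamma_0}$, which is also the rate of zigzagging exact line search in the plane. For $0<h<p+1$ it is $n^{-(3p+2)\gamma_0}$, up to logarithmic factors. Both statements hold for most starting points near the minimizer: in finite dimension, for a set of density one. On $x^4+y^6$, for instance, replacing the exact line search by a single Newton step improves the typical error from $n^{-3/2}$ to $n^{-12+o(1)}$.

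*Keywords:* Gradient method, curvature-dependent steplength, degenerate minimizer, acceleration, expanding maps

*2020 Mathematics Subject Classification:* 65K10, 90C25, 37N40

## 1. Introduction

Let $H$ be a real Hilbert space and let $\phi:H\to\mathbb R$ be smooth, with a minimizer at the origin. Given $h>0$, the "Gradient with Curvature Method" of Baji and Cabot [3] is the iteration

$$(GCM)\qquad z_{n+1}=z_n-\lambda_n\nabla\phi(z_n),\qquad \lambda_n=\frac{h\,|\nabla\phi(z_n)|^2}{\langle\nabla^2\phi(z_n)\nabla\phi(z_n),\nabla\phi(z_n)\rangle}.$$

It discretizes a flow of Alvarez and Cabot [2] along which the gradient norm decays like $e^{-t}$. By [3, Theorem 4.2], the algorithm converges linearly for small $h$ whenever

$$c_1|z|^q|w|^2\le\langle\nabla^2\phi(z)w,w\rangle\le c_2|z|^q|w|^2\qquad(z,w\in H)\tag{1}$$

with $c_1,c_2>0$. The exponent $q\ge0$ is arbitrary, but it must be the same in all directions. What happens on the sum of two such functions with different exponents, such as $x^4+y^6$?

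One might expect either the linear rate of each summand or the slow zigzag of steepest descent. We show that for small $h$ neither is typical. We consider valleys $x^{p+2}A(x,y)+\psi(y)$, where $x\in\mathbb R$, $A(0)>0$ and $\psi$ satisfies (1) locally with $q>p$, and we set

$$\gamma_0=\frac{p+1}{q-p},\qquad \gamma=(3p+2)\,\gamma_0 .$$

If $0<h<p+1$, then $|z_n|=n^{-\gamma+o(1)}$ for most starting points near the origin (Theorem 3.1). This covers the undamped method $h=1$ as soon as $p>0$. The threshold is sharp: for $p+1<h<2(p+1)$ the typical rate drops to $n^{-\gamma_0}$ (Theorem 4.1), the rate of zigzagging exact line search in the plane (Proposition 4.2). Both theorems remain true when the Hessian is replaced by a finite difference (Proposition 4.3).

At points where the two components of the gradient are comparable, the Hessian has a condition number $\mathcal K$ of order $|y|^{-1/\gamma_0}$. The zigzag needs about $\mathcal K$ iterations to get that close to the minimizer, while $(GCM)$ needs about $\mathcal K^{1/(3p+2)}$. For $p=0$ this is the square root familiar from accelerated methods, and for $p>0$ it is smaller. The reason is that the rescaled variable $x$ follows an expanding map. It occasionally falls so close to the floor $x=0$ that the curvature of the walls becomes invisible, and a very long step follows.

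For nondegenerate minimizers, local linear convergence with this steplength is proved by Smee, Roosta and Wright [11]. On quadratics, $(GCM)$ is the relaxed Cauchy method. The zigzag for $h=1$ was analysed by Akaike [1], and the benefit of relaxation was pointed out by Raydan and Svaiter [10]. Chaotic and faster behaviour under fixed relaxation was observed, largely numerically, in [9, 12], and Kalousek [8] obtained acceleration from random steps.

For degenerate minimizers, Davis, Drusvyatskiy and Jiang [6] (see also [5]) obtain nearly linear convergence under fourth-order growth by interleaving constant steps and Polyak steps. Their algorithm is faster than $(GCM)$ when $(p,q)=(0,2)$. It uses the optimal value or a lower bound for it, and its growth hypothesis fails for all our other pairs $(p,q)$. We know of no earlier determination of the rate of $(GCM)$ in a degenerate valley.

Our proof uses Dolgopyat's technique of standard pairs, see [7]. The treatment of folds is inspired by the theory of nonuniformly expanding maps, see [13]. No result of these two works is needed.

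The results are local, and the floor of the valley is a hyperplane. We do not treat $h=p+1$. We prove that the exceptional set in Theorem 3.1 is small, but not that it is null.

## 2. Basic assumptions

Let $E\neq\{0\}$ be a Hilbert space, $H=\mathbb R\times E$ and $z=(x,y)$. We assume that, near the origin,

$$(\mathcal V)\quad\begin{cases}\phi(x,y)=x^{p+2}A(x,y)+\psi(y),\ \text{with } A,\psi \text{ of class } \mathcal C^\infty \text{ and } A(0)>0,\\ \psi(0)=0,\ \nabla\psi(0)=0,\ \text{and } \psi \text{ satisfies (1)},\\ p \text{ and } q \text{ are even integers with } 0\le p<q.\end{cases}$$

Set $k=p+1$, $\ell=q+1$ and $\nu=3k-1$, so that $\nu$ is even and $\gamma=\nu\gamma_0$. Set also $\beta=h/k$ and $\alpha=1-\beta$. Multiplying $\phi$ by a constant does not change the iterates, so we take $A(0)=1/(k+1)$. One step of $(GCM)$ is written $z^+=F(z)$.

All statements concern sufficiently small $y\neq0$. The letter $C$ denotes positive constants depending only on $\phi$ and $h$, and $f\asymp g$ means $g/C\le f\le Cg$. Define

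$$v=\nabla\psi(y),\quad V=|v|^{1/k},\quad \kappa=\frac{\langle\nabla^2\psi(y)v,v\rangle}{|v|^2},\quad \delta=\Big(\frac{\kappa}{kV^{k-1}}\Big)^{1/\nu},\quad s=\frac xV .$$

From (1) we obtain

$$|v|\asymp|y|^\ell,\qquad\langle v,y\rangle\asymp\kappa|y|^2\asymp\psi(y)\asymp|y|^{\ell+1},\qquad V\asymp\delta^\nu|y|,\qquad|y|\asymp\delta^\gamma.\tag{2}$$

We write $G=\mathcal O(w)$ if $|x|^i|y|^j\|\partial_x^iD_y^jG\|\le Cw$ for $i+j\le2$. These bounds can be multiplied. By Taylor's formula, $v,V,\kappa,\delta$ satisfy such bounds up to any fixed order, with $w=|v|,V,\kappa,\delta$ respectively. In particular the notation has the same meaning in the variables $(s,y)$.

The first lemma describes a step along the floor.

**Lemma 2.1.** *If $0\le\lambda\kappa\le\ell-1$, then $\log\big(|y|/|y-\lambda v|\big)\asymp\lambda\kappa$.*

**Proof.** By (2), the first nonzero Taylor term $\psi_0$ of $\psi$ is homogeneous of degree $\ell+1$. Euler's identity gives $\nabla^2\psi(y)y=\ell v+O(|y|^{\ell+1})$. The Cauchy–Schwarz inequality $\langle\nabla^2\psi\,y,v\rangle^2\le\langle\nabla^2\psi\,y,y\rangle\langle\nabla^2\psi\,v,v\rangle$ then yields
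$$\ell|v|^2\le(1+O(|y|))\,\kappa\langle v,y\rangle .$$
Hence $\lambda|v|^2\le(1-\frac1{2\ell})\langle v,y\rangle$. It follows that $|y-\lambda v|\ge|y|/(2\ell)$ and
$$\lambda\langle v,y\rangle\le|y|^2-|y-\lambda v|^2\le2\lambda\langle v,y\rangle .$$
We conclude by (2). $\square$

To describe a general step, put

$$\omega=|y|^{1/5}+\delta,\qquad d=\frac{\delta^\nu(1+s^{2k})}{s^\nu+\delta^\nu},\qquad T(s)=\alpha s-\beta s^{1-2k}.$$

We have $d\le1+s^{2k}$ and $d\le2\delta^\nu(1+s^{-\nu})$. Using the first bound for $|s|\le\delta^{1/2}$ and the second otherwise, we get $d\le1+\delta$. Thus the condition $hd\le k$ below is automatic when $h<k$.

**Lemma 2.2.** *Let $0<|x|\le|y|^{3/5}$ and $hd\le k$. Then the steplength is well defined, $\lambda=\frac{hd}{\kappa}(1+\mathcal O(\omega))$, and*

$$\frac{x^+}{V}=s-\beta\,\frac{s^k(1+s^{2k})}{s^\nu+\delta^\nu}\,(1+\mathcal O(\omega)),\qquad y^+=y-\lambda v+\mathcal O(\omega|y|),\tag{3}$$

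$$\frac dC-C\frac{x^2}{|y|}\le\log\frac{|y|}{|y^+|}\le Cd+C\frac{x^2}{|y|}.\tag{4}$$

*If moreover $|s|\ge\delta$, then with $\varepsilon=\omega+(\delta/s)^\nu$,*

$$s^+=T(s)+\mathcal O\big(\varepsilon(|s|+|s|^{1-2k})\big),\qquad y^+=y+\mathcal O(\varepsilon|y|).\tag{5}$$

**Proof.** We have $\partial_x\phi=x^k(1+\mathcal O(|z|))$ and $\nabla_y\phi=v+\mathcal O(x^{k+1})$, so that
$$|\nabla\phi|^2=(x^{2k}+|v|^2)(1+\mathcal O(|z|)).$$
The $xx$, $xy$ and $yy$ blocks of the Hessian have the form

$$kx^{k-1}(1+\mathcal O(|z|)),\qquad\mathcal O(|x|^k),\qquad\nabla^2\psi(y)+\mathcal O(x^{k+1}+|y|^\ell),\tag{6}$$

where the term $|y|^\ell$ is included for later use. Hence

$$\langle\nabla^2\phi\,\nabla\phi,\nabla\phi\rangle=kx^\nu+\kappa|v|^2+\mathcal O\Big(|z|\big[x^\nu+x^{2k}|y|^{\ell-1}+x^{k+1}|y|^{2\ell-2}+|y|^{3\ell-1}\big]\Big).$$

Let $X=|y|^{(3\ell-1)/\nu}$. Since $\ell>k$, we have $|y|^{\ell-1}\le X^{k-1}$. Each term in the bracket is therefore at most
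$$\max(|x|,X)^\nu\asymp kx^\nu+\kappa|v|^2=kV^\nu(s^\nu+\delta^\nu).$$
This gives the formulas for $\lambda$ and $x^+$.

Next, $y^+=y-\lambda v+\mathcal O(\lambda x^{k+1})$. Treating $|s|\le1$ and $|s|\ge1$ separately, we find
$$\lambda x^{k+1}\asymp d\,\delta^{-\nu}V^2s^{k+1}\le C(dV|y|+x^2).$$
This completes (3). It also gives (4) by Lemma 2.1, because $\lambda\kappa\le k+1\le\ell-1$.

Finally, if $|s|\ge\delta$, then $d\le C\varepsilon$. So $y^+=y+\mathcal O(\varepsilon|y|)$ and $V(y)/V(y^+)=1+\mathcal O(\varepsilon)$. The fraction multiplying $\beta$ in (3) equals $(s+s^{1-2k})/(1+(\delta/s)^\nu)$, and (5) follows. $\square$

## 3. The accelerated regime

### 3.1. Rate of algorithm (GCM)

**Theorem 3.1.** *Assume $(\mathcal V)$ and $0<h<p+1$. There exist $r_0,\tau>0$ with the following property. Let $0<|y_0|\le r_0$ and $|y_0|\le r\le|y_0|^{2/3}$. For all $x_0\in[-r,r]$ outside a set of Lebesgue measure at most $r|y_0|^\tau$, the sequence $(GCM)$ starting at $z_0=(x_0,y_0)$ is well defined and satisfies:*

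(a) *There is $c=c(z_0)>0$ such that, for all $n\ge2$,*
$$c\,n^{-\gamma}(\log n)^{-2\gamma}\le|z_n|\le c^{-1}n^{-\gamma}(\log n)^{2\gamma}.$$

(b) *The values satisfy*
$$\liminf_{n\to\infty}\frac{\log\phi(z_n)}{\log n}=-(q+2)\gamma,\qquad\limsup_{n\to\infty}\frac{\log\phi(z_n)}{\log n}=-(q+2)\gamma+2p(p+1).$$

*If $\dim E<\infty$, the proportion of the ball $|z_0|\le r$ on which (a) or (b) fails is $O(r^{\min(\tau,1/2)})$ as $r\to0$.*

Some starting points must be excluded. An orbit that lands on the floor $x=0$ stays there and converges linearly, by Lemma 2.1.

The proof occupies the rest of this section, in which $0<\alpha,\beta<1$.

### 3.2. The limit map

The map $T$ is odd and is an increasing diffeomorphism from $]0,\infty[$ onto $\mathbb R$. Let $P:\mathbb R\to\,]0,\infty[$ be its inverse and let $\zeta=P(0)$. Given $\eta>0$, set $\chi(t)=\eta(e^t-1)$ and $t_*=\chi^{-1}(\zeta)$. For $j\ge0$ define

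$$U_j=P^j\circ\chi,\qquad W_j=P\circ(-U_j),\qquad g_j=\chi^{-1}\circ W_j,\qquad w_j=W_j(0).$$

Thus $T(W_j)=-U_j$ and $T(U_{j+1})=U_j$. An orbit of $T$ starting at $W_j(t)$ crosses the valley, and then descends to $-\chi(t)$ in $j$ steps. The sequence $(w_j)$ decreases, and

$$U_j(t_*)=U_{j+1}(0),\qquad W_j(t_*)=W_{j+1}(0).\tag{7}$$

**Lemma 3.2.** (i) *On any compact interval, uniformly in $j$, we have $U_{j+1}\asymp\alpha^{-j}$ and $W_j\asymp\alpha^{j/(2k-1)}$. The first three derivatives of $\log U_{j+1}$ and $\log W_j$ are bounded, and the first is bounded away from zero.*

(ii) *There exist $\eta>0$, $\theta_0<1$ and a compact interval $I$ containing $[0,t_*]$ in its interior, such that $|g_j'|\le\theta_0$ on $I$ for all $j$. Moreover $|g_j'|\asymp w_j$ and $|g_j''|\le C|g_j'|$ on $I$.*

**Proof.** (i) Let $\Pi_\pm(w)=\log P(\pm e^w)$. The derivatives $\Pi'_\pm$ do not vanish. On any half-line $[\bar w,\infty[$,
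$$\Pi_+(w)=w-\log\alpha+O(e^{-w}),\qquad\Pi_-(w)=\frac{\log\beta-w}{2k-1}+O(e^{-w}),$$
and these expansions can be differentiated. Since $\Pi_+(w)>w-\log\alpha$, the remainders are geometrically summable along orbits of $\Pi_+$. Now apply the chain rule to $\log P^{j+1}=\Pi_+^j\circ\log P$, and compose with $\Pi_-$.

(ii) For $s>0$ we have $|T(s)|<sT'(s)$, so $|sP'(s)|<P(s)$ on $\mathbb R$. Let $\theta'<1$ be the maximum of $|sP'(s)|/P(s)$ on $[-\zeta,\zeta]$, and let $G_j(s)=P(-P^j(s))$. On $[0,\zeta]$ the chain rule gives $s|G_j'|\le\theta'G_j$. The proof of (i) gives $|G_j'|\le CG_j$ there, with $C$ independent of $\eta$. Hence, at $s=\chi(t)\in[0,\zeta]$,
$$|g_j'(t)|=\frac{(s+\eta)|G_j'(s)|}{G_j(s)+\eta}\le\theta'+C\eta .$$
Fix $\eta$ so that the right side is below $1$. The last two estimates follow from (i) and $g_j=\log(1+W_j/\eta)$. They allow us to enlarge $[0,t_*]$ slightly. $\square$

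### 3.3. Crossing the valley

We write $[s,y]$ for the point $(sV(y),y)$. For functions of $(t,y)$, the notation $\mathcal O$ refers to $\partial_t$ in place of $x\partial_x$. Fix $a\in\,]0,1/2[$ such that $\omega\le\delta^{2a}$ for small $y$.

**Lemma 3.3.** *There is a constant $K_0$ such that, for $t\in I$, the following hold with*

$$\tilde t=t+\mathcal O(\varepsilon),\qquad\tilde y=y+\mathcal O(\varepsilon|y|).\tag{8}$$

(i) *If $\alpha^{-j}V\le|y|^{5/8}$, then $F^j[\pm U_j(t),y]=[\pm\chi(\tilde t),\tilde y]$, with $\varepsilon=\delta^a$.*

(ii) *If $w_j\ge K_0\delta$, then $F^{j+1}[\pm W_j(t),y]=[\mp\chi(\tilde t),\tilde y]$, with $\varepsilon=\delta^a+(\delta/w_j)^\nu$. Moreover*

$$\log(|y|/|\tilde y|)\asymp(\delta/w_j)^\nu,\qquad\alpha^{-j}V\asymp w_j^k(\delta/w_j)^\nu|y|\le C\delta^k|y|.\tag{9}$$

*In both cases $j\le C\log(1/\delta)$, and the intermediate iterates satisfy $|y_n|\asymp|y|$ and $|x_n|\le C\alpha^{-j}V$.*

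**Proof.** The bound on $j$ and the second part of (9) follow from (2) and Lemma 3.2.

Work on a compact interval slightly larger than $I$. By (5), a step from $s=U_i(t)$, $i\ge1$, gives $s^+=U_{i-1}(t)+\mathcal O(\omega\alpha^{-i})$. The function $\alpha^iU_{i-1}$ has derivative $\asymp1$ and bounded second and third derivatives. Hence $s^+=U_{i-1}(t^+)$, where $(t,y)\mapsto(t^+,y^+)$ has the form (8) with $\varepsilon=\omega$. Since $w_j^{1-2k}\asymp\alpha^{-j}$, a step from $W_j(t)$ likewise leads to $-U_j(t^+)$, with $\varepsilon=\omega+(\delta/w_j)^\nu$. Negative $s$ is treated in the same way.

After division of $y$ by its initial norm, these maps are $\mathcal C^2$-close to the identity. The sum of their errors is $O(\delta^a)$ in case (i) and $O(\delta^a+(\delta/w_j)^\nu)$ in case (ii), which is small if $K_0$ is large. By induction, the iterates obey the stated bounds and remain in the domain of Lemma 2.2, and the composition satisfies (8).

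It remains to sum (4) in case (ii). The first step has $d\asymp d_0:=(\delta/w_j)^\nu$. The other values of $d$ add up to at most $Cj\delta^\nu\le Cd_0$. Finally,
$$\sum_n x_n^2/|y_n|\le C\alpha^{-2j}V^2/|y|\le Cd_0^2|y|.$$
This proves (9). $\square$

Apply (ii) with $j=0$. For each $y$ and each sign, $x^+$ vanishes at exactly one $s\in\pm W_0(I)$. We write this value as $\pm\chi(t^\pm(y))$, and the implicit function theorem gives $t^\pm=t_*+\mathcal O(\delta^a)$. Define

$$\Sigma=\{[\pm\chi(t),y]:0<t<t^\pm(y)\}.$$

On its inner boundary $x=0$, and on its outer boundary $x^+=0$. Let $D_j$ be the set of initial points in (i) with $0<\tilde t<t^\pm(\tilde y)$. Let $\Sigma_j$ be the set of initial points in (ii) with $0<\tilde t<t^\mp(\tilde y)$.

These strips fit together exactly. For fixed $y$ and sign, $\Sigma_j$ is an interval whose two ends are zeros of $x_{j+1}$ and of $x_{j+2}$. By (7) and (8), after enlarging $K_0$, the second end lies in $\pm W_{j+1}(I)$. If $w_{j+1}\ge K_0\delta$, then $x_{j+2}$ has only one zero there, so $\Sigma_j$ and $\Sigma_{j+1}$ are adjacent. Consequently $\Sigma_0,\dots,\Sigma_j$ and their boundaries cover $\Sigma$ except for an inner part of width $\asymp w_j$. In the same way, $D_0=\Sigma,D_1,D_2,\dots$ are adjacent.

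We now follow curves through these strips. A *weighted graph* is a $\mathcal C^2$ curve $y=Y(t)$ over an open interval, carrying a measure $\rho(t)\,dt$ with $\rho>0$. It is *of type $L$* if

$$|Y'|\le L|Y|,\qquad|Y''|\le BL^2|Y|,\qquad|\rho'|\le BL\rho,$$

where $B$ is a large constant fixed below. Measures are always transported by push-forward.

Suppose that $L\ge1/2$ and that $\varepsilon L$ is small, and apply a map of the form (8) to a graph of type $L$. Along the graph,
$$\tilde t'=1+O(\varepsilon L),\quad\tilde t''=O(\varepsilon L^2),\quad\tilde y'=Y'+O(\varepsilon L|Y|),\quad\tilde y''=Y''+O(\varepsilon L^2|Y|).$$
Taking $\tilde t$ as the new parameter, we obtain the following property.

**(P)** *The image is a graph of type $L(1+O(\varepsilon L))$, and the density is multiplied by $1+O(\varepsilon L)$. If $\varepsilon\ge\delta^a$, the functions $\tilde t$ and $\tilde t-t^\pm(\tilde y)$ are strictly increasing along the graph.*

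An *arc* is a weighted graph whose points $[\pm\chi(t),Y(t)]$ lie in one half of $\Sigma$. An end of an arc is *loose* if it is not on the boundary of $\Sigma$. An arc without loose ends joins the two boundaries and is called *full*.

**Lemma 3.4.** *For $B$ large, there exist $\theta<1$ and $\varepsilon_0>0$ with the following property. Consider an arc of type $L\ge1$, and the indices $j$ for which $w_j\ge K_0\delta$ and $(\delta^a+(\delta/w_j)^\nu)L\le\varepsilon_0$ along the arc. Then the arc meets each such $\Sigma_j$ in an interval, possibly empty, and meets its boundary in at most two points.*

*The image of this interval under $F^{j+1}$ is an arc of type $\theta L$, with density at most $\min(\theta,Cw_j)\sup\rho$. These images together have no more loose ends than the original arc.*

**Proof.** Choose $\max(\theta_0,1/2)<\theta_1<\theta<1$. In the chart $s=\pm W_j(t)$, the arc is the graph of $Z=Y\circ g_j$, with density $\rho_1=(\rho\circ g_j)|g_j'|$. By Lemma 3.2,
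$$|Z'|\le\theta_0L|Z|,\qquad|Z''|\le(\theta_0^2BL^2+CL)|Z|,\qquad|\rho_1'|\le(\theta_0BL+C)\rho_1,$$
with $C$ independent of $B$. Fix $B$ so large that this graph is of type $\theta_1L$. For later use, require also that $|U_j''|\le\frac B2U_j'$ on $I$ for all $j$. For $\varepsilon_0$ small, (P) gives all the assertions except the last.

A loose end of an image must come from an end of the original arc. That end is itself loose, because the outer boundary of $\Sigma$ is mapped into the inner one, and the inner one is not adjacent to any $\Sigma_j$. Each end belongs to at most one of the intervals. $\square$

A full arc of type $1$, normalized to have mass one, is called *standard*. Put $y_*=Y(0^+)$, and call $\delta_*=\delta(y_*)$ the *scale* of the arc. Along a standard arc, $\rho\asymp1$ and $\delta\asymp\delta_*$.

Fix $K$ so large that Lemma 3.4 applies to standard arcs whenever $w_j\ge K\delta_*$, and let $j_*$ be the last such index. Up to finitely many points, a standard arc then splits into:

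- *regular pieces*, indexed by $0\le j\le j_*$, of mass $\asymp w_j$, which $F^{j+1}$ maps onto standard arcs;
- a *critical part* $0<t<t_c$, where $t_c\asymp\delta_*$.

### 3.4. Long steps

On the critical part, the step reduces $|y|$ by a definite factor, but it also folds the curve. The next lemma shows that almost all of the mass recovers quickly.

**Lemma 3.5.** *There is $\tau_1>0$ with the following property. The critical part of a standard arc contains finitely many disjoint intervals that carry all but a fraction $C\delta_*^{\tau_1}$ of its mass. Each is mapped diffeomorphically onto a standard arc by some $F^n$, with $1\le n\le C\log^2(1/\delta_*)$.*

*Over these $n$ steps, $\log|y|$ decreases by an amount $\asymp1$, and the iterates satisfy $|y|\asymp|y_*|$ and $|x|\le C\delta_*^k|y_*|$.*

**Proof.** Normalize the critical part to have mass one. We take $s>0$, the other side being identical. Let $\xi=\delta_*^b$, where $0<b<a/2$ will be chosen in Step 3.

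*Step 1: the long step.* Write $s=\delta_*e^u$, so that $e^u\le C$. Discard the set $e^u\le\xi$, whose mass is $O(\xi)$. Let $O_2$ denote a bound on a function of $u$ and on its first two derivatives, and put
$$\sigma=(1+e^{\nu u})^{-1}\ge1/C.$$
We have $Y=y_*+O_2(\delta_*|y_*|)$ and $d=\sigma(1+O_2(\delta_*))$. By (4), this step decreases $\log|y|$ by an amount $\asymp1$. By (3), with $v_*=v(y_*)$ and $\kappa_*=\kappa(y_*)$,

$$y^+=y_*-h\sigma\frac{v_*}{\kappa_*}+O_2(\delta_*^a|y_*|),\qquad s^+=-\beta\,\delta_*^{1-2k}\,\frac{e^{ku}\sigma}{Q(\sigma)^{1/(2k)}}\,\big(1+O_2(\delta_*^a)\big),\tag{10}$$

where
$$Q(\sigma)=|\nabla\psi_0(y_*-h\sigma v_*/\kappa_*)|^2/|v_*|^2 .$$
This is a polynomial of degree at most $2\ell$. By Lemma 2.1, $Q\asymp1$ on $[0,1]$, so its coefficients are bounded.

Let $\Lambda(u)=\log|s^+|$. Since $d\sigma/du=-\nu\sigma(1-\sigma)$, we get $|\Lambda'|+|\Lambda''|\le C$ and
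$$\Lambda'=\frac{R(\sigma)}{Q(\sigma)}+O(\delta_*^a),\qquad R=\big(k-\nu(1-\sigma)\big)Q+\frac{\nu}{2k}\sigma(1-\sigma)Q'.$$
The polynomial $R$ has bounded coefficients and degree at most $2\ell+1$, and $R(1)=kQ(1)\asymp1$.

We use Remez's inequality [4, Section 5.1] in the following form: a real polynomial of degree at most $n$ satisfies $\max_{[0,1]}|R|\le(4/|S|)^n\sup_S|R|$ for every $S\subset[0,1]$ of measure $|S|>0$. Hence the set $\{\sigma\in[0,1]:|R(\sigma)|\le\xi\}$ has measure $O(\xi^{1/(2\ell+1)})$. This set stays away from $\sigma=1$, and $\sigma\ge1/C$ on the critical part. So the corresponding mass is also $O(\xi^{1/(2\ell+1)})$, and we discard it.

At most $C$ intervals remain, and $|\Lambda'|\ge\xi/C$ on each.

*Step 2: the descent.* Parametrize the image of each remaining interval by $\Lambda$. The first two derivatives of $y^+$ are then $O(\xi^{-1}|y_*|)$ and $O(\xi^{-3}|y_*|)$. The density is $O(\xi^{-1})$, and its logarithmic derivative is $O(\xi^{-2})$.

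By (10),
$$\delta_*^{1-2k}\xi^k/C\le|s^+|\le C\delta_*^{1-2k},$$
and the left side is large. The images are therefore covered by the closures of strips $D_j$ with $j\ge1$ and $\alpha^{-j}V\le C\delta_*^k|y_*|$. In the chart $s=-U_j(t)$ they are graphs of type $C\xi^{-2}$, by Lemma 3.2.

Lemma 3.3(i) and (P) now turn them into at most $C\log(1/\delta_*)$ arcs of type $C\xi^{-2}$, each with density $O(\xi^{-1})$. The sum $\Theta_0$ of the suprema of these densities is thus at most $\xi^{-2}$.

*Step 3: recovery.* Let $N$ be the least integer with $\theta^N\le\xi^3$. Repeat the following operation $N$ times: intersect each arc with the strips $\Sigma_j$ for which $w_j\ge\delta_*^{1/2}$, apply $F^{j+1}$ to each intersection, and discard the rest.

By (9), each round changes $\log|y|$ by $O(\delta_*)$, so $\delta\asymp\delta_*$ throughout. Lemma 3.4 applies in every round, because $\delta_*^a\xi^{-2}$ is small.

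Let $\Theta_i$ be the sum of the suprema of the densities after $i$ rounds. Since $\sum w_j<\infty$, we have $\Theta_{i+1}\le C_1\Theta_i$. Neither $C_1$ nor $\theta$ depends on $b$. We may therefore fix $b$ so small that $\Theta_i\le C_1^i\xi^{-2}\le\delta_*^{-1/4}$ for all $i\le N$. Up to finitely many points, the part discarded in a round lies in $\{t\le C\delta_*^{1/2}\}$. The total loss is thus $O(N\delta_*^{1/4})$.

After $N$ rounds every arc is of type $\max(1,C\theta^N\xi^{-2})=1$. Each arc from Step 2 has at most two final descendants that are not full, since the number of loose ends cannot increase. The total mass of these descendants is at most $C\theta^N\Theta_0\le C\xi$, and we discard them. The remaining arcs are standard after normalization.

There are $O(\log(1/\delta_*))$ rounds, each of $O(\log(1/\delta_*))$ steps. Steps 2 and 3 change $\log|y|$ by $o(1)$. The bounds on the iterates follow from Lemma 3.3. $\square$

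### 3.5. Proof of Theorem 3.1

Consider the intervals cut on the line $y=y_0$ by the strips $D_j$, and let $\Omega_0$ be the union of those that meet $[-r,r]$. They satisfy $\alpha^{-j}V\le Cr\le|y_0|^{5/8}$. The set $\Omega_0$ contains $[-r,r]$ up to finitely many points, and its length is at most $Cr$. Let $\mathbb P$ be normalized Lebesgue measure on $\Omega_0$.

In its chart, each interval is a graph of type $1/2$, by the choice of $B$. By (P), the map $F^j$ sends it onto a standard arc. We call this stage $0$.

To pass from stage $i$ to stage $i+1$, split each standard arc into its regular pieces and the intervals of Lemma 3.5. Map these onto standard arcs and discard the rest. Pulling back to $\Omega_0$ gives increasing finite $\sigma$-algebras $\mathcal F_i$ and decreasing sets $\Omega_i$ of points not yet discarded.

On $\Omega_i$, let $n_i$ be the number of iterations performed and $\delta_i$ the scale of the current arc. Both are $\mathcal F_i$-measurable, and we put $\delta_i=0$ outside $\Omega_i$. Let $\mathcal C_i\subset\Omega_i$ be the event that $z_{n_i}$ lies in the critical part. On $\Omega_{i+1}$ put
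$$N_i=n_{i+1}-n_i,\qquad\Delta_i=\log(|y_{n_i}|/|y_{n_{i+1}}|),$$
and set both to zero elsewhere.

By (9) and Lemma 3.5, $0\le\Delta_i\le C$, so all the arcs stay near the origin. Moreover $\Delta_i\ge1/C$ on $\mathcal C_i\cap\Omega_{i+1}$. On $\Omega_{i+1}$ we have

$$|y_n|\asymp\delta_i^\gamma,\qquad|x_n|\le C\delta_i^{k+\gamma}\qquad(n_i\le n\le n_{i+1}).\tag{11}$$

Since $w_j$ decreases geometrically and $\nu\ge2$, we also have, on $\Omega_i$,

$$\mathbb P(\mathcal C_i\mid\mathcal F_i)\asymp\delta_i,\qquad\mathbb P(\Omega_i\setminus\Omega_{i+1}\mid\mathcal F_i)\le C\delta_i^{1+\tau_1},\tag{12}$$

$$\mathbb E(\Delta_i\mid\mathcal F_i)\le C\sum_{j\le j_*}w_j(\delta_i/w_j)^\nu+C\delta_i\le C\delta_i,\tag{13}$$

$$\mathbb E(N_i\mid\mathcal F_i)\le C\sum_j(j+1)w_j+C\delta_i\log^2(1/\delta_i)\le C.\tag{14}$$

*The exceptional set.* Say that stage $i$ has level $m$ if $2^{-m-1}<\delta_i\le2^{-m}$, and let $Z_m$ be the number of such stages. At these stages $|y_{n_i}|\asymp2^{-\gamma m}$. Each critical stage either reduces $|y|$ by a fixed factor or discards the point. So along any orbit at most $C$ stages of level $m$ are critical. Taking expectations and using (12), we obtain

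$$\mathbb EZ_m\le C2^m.\tag{15}$$

Only levels with $2^{-m}\le C\delta(y_0)$ occur. Writing $\Omega_\infty=\bigcap\Omega_i$ and summing over these levels,
$$\mathbb P(\Omega_0\setminus\Omega_\infty)\le C\sum_m2^{-m(1+\tau_1)}\,\mathbb EZ_m\le C\delta(y_0)^{\tau_1}.$$
This is the required bound for any $\tau<\tau_1/\gamma$. It remains to prove (a) and (b) almost everywhere on $\Omega_\infty$. Below, $C'$ denotes constants that may depend on $z_0$.

*Upper bound in (a).* By (14) and (15), the expected number of iterations spent at level $m$ is at most $C2^m$. By Markov's inequality and the Borel–Cantelli lemma, this number is almost surely at most $C'm^22^m$ for all $m$.

Let $n_i\le n<n_{i+1}$, with stage $i$ of level $m$. All earlier stages have level at most $m+C$, so $n\le C'm^22^m$. Hence $\delta_i\le C'(\log n)^2/n$, and we conclude by (11).

*Lower bound in (a).* Let
$$X_i=|y_{n_0}|^{-1/\gamma}\exp\big((\Delta_0+\dots+\Delta_{i-1})/\gamma\big).$$
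This sequence is nondecreasing, and $X_i\asymp1/\delta_i$ on $\Omega_i$. The increment $X_{i+1}-X_i$ is at most $C\Delta_i/\delta_i$ on $\Omega_i$ and vanishes elsewhere. By (13), $\mathbb EX_i\le\mathbb EX_0+Ci$.

The Borel–Cantelli lemma along $i=2^m$ gives, almost surely, $X_i\le C'i\log^2i$ for $i\ge2$. Since $n_i\ge i$, the lower bound follows from (11).

*Proof of (b).* We have $\phi\asymp x^{k+1}+|y|^{\ell+1}$. The relation $(\ell-k)\gamma=\nu k$ gives
$$(k+1)(k+\gamma)=(\ell+1)\gamma-2k(k-1).$$
Thus (11) implies

$$C^{-1}\delta_i^{(\ell+1)\gamma}\le\phi(z_n)\le C\delta_i^{(\ell+1)\gamma-2k(k-1)}\qquad(n_i\le n\le n_{i+1}),\tag{16}$$

and $\delta_i=n^{-1+o(1)}$ by (a). The left bound is attained, up to a constant, at $n=n_i$, where $|x|\le CV$. The right bound is attained, up to a constant, at $n=n_i+1$ whenever $z_{n_i}$ lies in the last regular piece. Indeed, in that case $|x_{n_i+1}|\asymp\alpha^{-j_*}V\asymp\delta_i^{k+\gamma}$.

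This last event belongs to $\mathcal F_{i+1}$ and has conditional probability $\asymp\delta_i$. By Lévy's extension of the Borel–Cantelli lemma [14, Theorem 12.15], adapted events occur infinitely often almost everywhere on the set where their conditional probabilities have infinite sum. It therefore suffices to show that $\sum\delta_i=\infty$ almost everywhere on $\Omega_\infty$.

By (13), for every $M>0$,
$$\mathbb E\sum_i\Delta_i\,\mathbf 1_{\{\delta_0+\dots+\delta_i\le M\}}\le CM .$$
So $\sum\delta_i<\infty$ almost surely implies $\sum\Delta_i<\infty$. The latter is incompatible with $y_n\to0$, and (b) follows.

Finally, let $\dim E<\infty$. The points with $|y_0|<r^{3/2}$ fill a proportion $O(r^{1/2})$ of the ball of radius $r$. For the other points we have $|y_0|\le r\le|y_0|^{2/3}$, and Fubini's theorem applies. $\square$

**Remark 3.6.** When $p>0$, the proof of (b) shows that $\phi(z_{n+1})/\phi(z_n)$ is unbounded along these orbits. The long steps bring the iterate closer to the minimizer, but they can throw it high up the opposite wall.

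## 4. Other steplengths

In the conclusions of Theorem 4.1 and Proposition 4.2, the constants may depend on the starting point.

### 4.1. Algorithm (GCM) above the threshold

**Theorem 4.1.** *Assume $(\mathcal V)$ and $p+1<h<2(p+1)$. If $y_0\ne0$ is small enough and $V(y_0)\le|x_0|\le|y_0|^{2/3}$, then the sequence $(GCM)$ satisfies $|z_n|\asymp n^{-\gamma_0}$ and $\phi(z_n)\asymp n^{-(q+2)\gamma_0}$.*

Since $V(y)=o(|y|)$, these starting points have density one at the origin when $\dim E<\infty$.

**Proof.** Now $-1<\alpha<0$. Hence $|T(s)|=|\alpha||s|+\beta|s|^{1-2k}\ge2\underline s$ for some $\underline s\in\,]0,1]$. If $|s|\ge\underline s$ and $|x|\le|y|^{3/5}$, then $d\le C\delta^\nu$ and Lemma 2.2 applies. It gives $|s^+|=|T(s)|(1+O(\omega))$, so that
$$\underline s\le|s^+|\le\alpha_1|s|+C_2$$
with constants $\alpha_1<1$ and $C_2$.

Each such step changes $\log|y|$ by $O(\omega)$. By induction, $|s_n|$ enters the interval $[\underline s,\,1+C_2/(1-\alpha_1)]$ within $O(\log(1/|y_0|))$ steps, during which $|y_n|\asymp|y_0|$ and $|x_n|\le C|y_0|^{2/3}$.

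This interval is invariant. On it, $d\asymp\delta^\nu\asymp|y|^{1/\gamma_0}$ and $x^2/|y|=o(d)$. By (4), $|y_n|$ decreases and
$$|y_{n+1}|^{-1/\gamma_0}-|y_n|^{-1/\gamma_0}\asymp1 .$$
Since $|x_n|\le CV(y_n)$, both conclusions follow. $\square$

### 4.2. Exact line search

**Proposition 4.2.** *Assume $(\mathcal V)$ with $E=\mathbb R$. Let $(z_n)$ be generated by the gradient method with exact line search, with $\nabla\phi(z_0)$ parallel to neither axis. If $(z_n)$ converges to $0$ without reaching it, then $|z_n|\asymp n^{-\gamma_0}$ and $\phi(z_n)\asymp n^{-(q+2)\gamma_0}$.*

**Proof.** Successive gradients are nonzero and orthogonal, so they lie alternately on two fixed lines. Therefore, with constants depending on $z_0$, we have $|\partial_x\phi(z_n)|\asymp|\partial_y\phi(z_n)|$ and $|x_{n+1}-x_n|\asymp|y_{n+1}-y_n|$.

For large $n$, the first relation gives $|x_n|\asymp V(y_n)=o(|y_n|)$ and $\partial_y\phi(z_n)\sim v(y_n)$. The second then gives $y_{n+1}/y_n\to1$. Thus $\partial_y\phi(z_n)$ eventually has constant sign, and orthogonality forces $x_nx_{n+1}<0$. Hence
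$$|y_n|-|y_{n+1}|\asymp V(y_n)\asymp|y_n|^{1+1/\gamma_0},$$
and we conclude as before. $\square$

### 4.3. Numerical approximation of the stepsize

Following [3, Section 4.3], fix $\mu>0$ and consider the steplength

$$\lambda_n=\frac{h\,\mu\,|\nabla\phi(z_n)|^2}{\langle\nabla\phi(z_n+\mu\nabla\phi(z_n))-\nabla\phi(z_n),\nabla\phi(z_n)\rangle},\tag{17}$$

which uses two gradients per iteration and no Hessian.

**Proposition 4.3.** *Theorems 3.1 and 4.1 hold for the steplength* (17)*, with constants that also depend on $\mu$.*

**Proof.** Formula (17) replaces $\nabla^2\phi(z)$ by the average of $\nabla^2\phi(z+t\mu\nabla\phi(z))$ over $t\in[0,1]$. The shifted point has the form $(x+x^kB_1,\ y+t\mu v+x^{k+1}B_2)$, with $B_1,B_2$ smooth in $(t,z)$.

At this point, the $xx$ block of the Hessian is $x^{k-1}$ times a smooth function equal to $k$ at the origin. The $xy$ block is $x^k$ times a smooth function. The $yy$ block is
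$$\nabla^2\psi(y+t\mu v)+\mathcal O(x^{k+1})=\nabla^2\psi(y)+\mathcal O(x^{k+1}+|y|^\ell).$$
So the average satisfies (6), and Lemma 2.2 holds. The proofs of both theorems use the algorithm only through that lemma. $\square$

### 4.4. Examples

The rates for $(GCM)$ below hold on a set of starting points of density one at the origin.

**Example 4.4.** Let $\phi(x,y)=x^4+y^6$, so that $\gamma_0=3/2$ and $\gamma=12$. A small constant step gives an error of order $n^{-1/4}$, and zigzagging exact line search gives $n^{-3/2}$. For $0<h<3$, algorithm $(GCM)$ gives $n^{-12+o(1)}$, with values oscillating between $n^{-72+o(1)}$ and $n^{-60+o(1)}$.

**Example 4.5.** Let $\phi(x,y)=x^2+|y|^4$ on $\mathbb R\times\mathbb R^N$. Then $\phi(z_n)=n^{-4+o(1)}$ for every $h\in\,]0,1[$, whereas $\phi(z_n)\asymp n^{-2}$ for every $h\in\,]1,2[$.

## References

[1] H. Akaike: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1–16.

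[2] F. Alvarez, A. Cabot: Steepest descent with curvature dynamical system, J. Optim. Theory Appl. 120 (2004) 247–273.

[3] B. Baji, A. Cabot: On some curvature-dependent steplength for the gradient method, J. Convex Anal. 17 (2010) 765–780.

[4] P. Borwein, T. Erdélyi: Polynomials and Polynomial Inequalities, Springer, New York (1995).

[5] D. Davis, D. Drusvyatskiy: A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity, arXiv:2604.13393 (2026).

[6] D. Davis, D. Drusvyatskiy, L. Jiang: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, Math. Program. (2025), arXiv:2409.19791.

[7] J. De Simoi, C. Liverani: The martingale approach after Varadhan and Dolgopyat, in: Hyperbolic Dynamics, Fluctuations and Large Deviations, Proc. Sympos. Pure Math. 89, AMS, Providence (2015) 311–339.

[8] Z. Kalousek: Steepest descent method with random step lengths, Found. Comput. Math. 17 (2017) 359–422.

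[9] L. Pronzato, H. P. Wynn, A. A. Zhigljavsky: Dynamical Search, Chapman & Hall/CRC, Boca Raton (2000).

[10] M. Raydan, B. F. Svaiter: Relaxed steepest descent and Cauchy-Barzilai-Borwein method, Comput. Optim. Appl. 21 (2002) 155–167.

[11] O. Smee, F. Roosta, S. J. Wright: First-ish order methods: Hessian-aware scalings of gradient descent, arXiv:2502.03701 (2025).

[12] K. van den Doel, U. Ascher: The chaotic nature of faster gradient descent methods, J. Sci. Comput. 51 (2012) 560–581.

[13] M. Viana: Multidimensional nonhyperbolic attractors, Publ. Math. IHÉS 85 (1997) 63–96.

[14] D. Williams: Probability with Martingales, Cambridge University Press, Cambridge (1991).
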